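\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Detection of Structured Signals in Colored Noise:\\ Exact Limits for Arbitrary Waveform Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $m$ sensors must decide from $N$ samples whether a fixed number of sources is present in Gaussian noise of unknown covariance. The leading eigenvalue test ignores the waveforms, and its threshold diverges as the number of noise-only samples falls to $m$. We determine what the best detector achieves when the waveforms belong to a given class. As $m/N\to\tau\in(0,1)$, the optimal false alarm exponent is $\sup_h[J(h)-\cI(h)]$. Here $J$ is an explicit function depending only on $\tau$ and the signal-to-noise ratio (SNR), and $\cI$ is the mutual information of the waveforms over an ordinary white noise channel. The formula holds for every information stable ensemble, with arbitrary dependence over time and between sources. It extends to the worst case over an arbitrary set of non-random waveforms. For one source that is Gaussian or has independent symbols, reliable detection is impossible below the SNR at which the exponent becomes positive. This threshold can lie far below that of the leading eigenvalue. For finite constellations it is finite even without noise-only samples.
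\end{abstract}

\section{Introduction}
Radar and spectrum sensing receivers often work in spatially colored noise of unknown covariance. A standard detector whitens $p$ primary samples with a covariance estimated from $n$ noise-only samples, and thresholds the leading eigenvalue of the resulting $F$-matrix \cite{NS,chamain}. Dharmawansa, Atapattu, Evans, and Sithamparanathan \cite{source} derived the exact receiver operating characteristic (ROC) of this test for a non-random signal. Drawing on \cite{DJO}, they also showed that, as $m/p\to c_1$ and $m/n\to c_2$, the test has no power when the SNR per primary sample is below
\begin{equation}\label{bbp}
\bar\gamma_{\rm p}=\frac{c_2+\sqrt{c_1+c_2-c_1c_2}}{1-c_2}.
\end{equation}
The same threshold governs Gaussian signals \cite{NS}. Johnstone and Onatski \cite{JO} proved, for real data, that no function of the eigenvalues detects reliably below it. It diverges as $n$ approaches $m$, and for $n<m$ the $F$-matrix does not exist.

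The eigenvalues have the same law for all waveforms of a given energy. Man-made signals, however, are modulated, coded, band-limited, or periodic, and many detectors exploit one such feature \cite{axell}. Their ultimate limits in unknown colored noise have been unclear. For known covariance and independent symbols, such limits are studied in \cite{miolane,PWBM,EJ}. For unknown covariance, the closest work we know is that of Davis, D\'iaz, and Wang \cite{DDW}. They recover binary symbols from the row space of the data when both the SNR and $N/(m\log N)$ diverge.

In this paper we find the limit at fixed SNR and fixed $m/N$, among all detectors and for all waveform classes at once. Let $\cI(h)$ be the mutual information per sample between a waveform and its observation in white noise at SNR $h$. For one source with SNR $\gamma$, averaged over all $N=p+n$ samples, the false alarm probability of a reliable detector can decay like $e^{-N\cE}$ and no faster, where
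\begin{equation}\label{intro}
\cE=\sup_{0\le h<\gamma}\Big[(1-\tau)\log\Big(1+\frac{(\gamma+\tau)h}{\gamma(1-\tau)}\Big)+\tau\log\Big(1-\frac h\gamma\Big)-\cI(h)\Big].
\end{equation}
Thus every feature of the signal, including the silent periods that provide noise-only samples, matters only through the curve $\cI$. Theorem~\ref{t:roc} proves the matrix form of \eqref{intro} for several sources, and Theorem~\ref{t:class} treats arbitrary sets of non-random waveforms. Theorem~\ref{t:phase} gives the phase transition for one source.

The proofs borrow the following ideas. The least favorable priors are those of Kiefer and Schwartz \cite{KS}. The variational formula is obtained by adaptive interpolation \cite{BM}, in the matrix and Hamilton--Jacobi forms of \cite{reeves,mourrat}. The truncation in Theorem~\ref{t:phase} follows Mossel, Sly, and Sohn \cite{MSS}. Our likelihood ratio resembles the partition function of the random orthogonal spin glass \cite{MPR}, for which rigorous formulas were recently obtained \cite{fan,openai}. Those results concern product measures without a planted signal, and we do not use them. Our main step is a differential equation for the mutual information that holds without any product structure.

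{\it Notation}: We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $P^\perp=I-P$. The matrices $G,G_0,G_1,G_2$ have independent $\mathcal{CN}(0,1)$ entries. Scalar functions act on Hermitian matrices through their eigenvalues. Limits of random quantities are in probability, and logarithms are natural.

\section{Detection Problem Formulation}
The samples are $x_i=As_i+n_i\in\C^m$, $i=1,\dots,N$, with $s_i\in\C^k$ and independent $n_i\sim\mathcal{CN}_m(0,\Sigma)$. Noise-only samples, if there are any, have $s_i=0$. Absorbing the Gram matrix of the $k$ linearly independent waveforms into $A$, we write
\begin{equation}\label{model}
X=\sqrt N\,AV^\dagger+\Sigma^{1/2}G,\qquad V\in\C^{N\times k},\quad V^\dagger V=I.
\end{equation}
Both $A$ and $\Sigma\succ0$ are unknown. Throughout, $k$ is fixed and $m/N\to\tau\in(0,1)$. Given an SNR matrix $\Gamma\succ0$ and an arbitrary constant $\gamma_+>\|\Gamma\|$, we test
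\[
\mathcal H_0:\ A=0\qquad\text{against}\qquad \mathcal H_1:\ \Gamma\preceq A^\dagger\Sigma^{-1}A\preceq\gamma_+I .
\]
An {\it ensemble} is a sequence of laws $\Pi=\Pi_N$ for $V$. For any detector, $P_F$ denotes its largest false alarm probability over $\Sigma$. Likewise $P_D$ denotes its smallest detection probability over $(A,\Sigma)$ in $\mathcal H_1$, with $V\sim\Pi$.

For a $k\times k$ matrix $h\succeq0$, consider the white noise channel
\begin{equation}\label{awgn}
Y=\sqrt N\,V\sigma+G_0,\qquad \sigma=h^{1/2}.
\end{equation}
The ensemble is {\it information stable} with {\it profile} $\cI$ if $N^{-1}\log[p(Y|V)/p(Y)]\to\cI(h)$ for every $h\succ0$. This is the usual notion from channel coding \cite{VH}. The profile is the limit of $N^{-1}I(V;Y)$. It is concave, increasing, and Lipschitz, and we extend it to $h\succeq0$ by continuity. Define
\begin{align}
J_\Gamma(h)&=(1-\tau)\log\det\Big(I+\frac{(I+\tau\Gamma^{-1})h}{1-\tau}\Big)+\tau\log\det(I-\Gamma^{-1}h),\label{J}\\
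\cE(\cI,\Gamma)&=\sup_{0\preceq h\prec\Gamma}\,[J_\Gamma(h)-\cI(h)].\nonumber
\end{align}
For $h\succ0$ the gradient of $J_\Gamma(h)$ in $\Gamma^{-1}$ is negative definite, so $\cE$ is nondecreasing in $\Gamma$. The substitution $h=\Gamma^{1/2}r\Gamma^{1/2}$, $0\preceq r\prec I$, shows that $\cE$ is continuous in $\Gamma$.

\begin{rk}
The rank-one non-centrality of \cite{source} corresponds to $k=1$, with $V$ supported on the $p$ primary samples. The SNR per primary sample is $\bar\gamma=N\gamma/p$, where $\gamma=A^\dagger\Sigma^{-1}A$. We allow $p<m$ and $n<m$, including $n=0$.
\end{rk}

Our detectors use only the projection $P=X^\dagger(XX^\dagger)^{-1}X$. Under $\mathcal H_0$ it is Haar distributed for every $\Sigma$. For $\beta\ge0$, let $u(\beta)\in(0,1)$ solve
\begin{equation}\label{u}
\beta=\frac{1-\tau}{1-u}-\frac\tau u,\qquad\text{that is,}\qquad \beta u^2+(1-\beta)u=\tau .
\end{equation}
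Put $\varphi(\beta)=\int_0^\beta u$ and $\psi(\beta)=\beta u(\beta)=\frac12\big(\beta-1+\sqrt{(\beta-1)^2+4\tau\beta}\big)$. The function $\psi$ is convex and increasing, with $\psi'(0)=\tau$. Its inverse is $\beta(\gamma)=\gamma(1+\gamma)/(\gamma+\tau)$, and $u(\beta(\gamma))=(\gamma+\tau)/(1+\gamma)$. In finite dimensional identities $\tau$ stands for $m/N$. All our estimates are locally uniform in $\tau$.

For $B\succeq0$, the {\it tilted model} draws $V\sim\Pi$ and then draws $P$ with Haar density $e^{N\tr BV^\dagger PV}/K_N(B)$. The marginal Haar density of $P$ is
\begin{equation}\label{L}
L_B(P)=\frac1{K_N(B)}\int e^{N\tr BU^\dagger PU}\,\Pi(dU).
\end{equation}
In this model $T=V^\dagger PV$ is independent of $V$. By the matrix beta law \cite{james}, its density is proportional to
\begin{equation}\label{beta}
\det T^{m-k}\det(I-T)^{N-m-k}e^{N\tr BT},\qquad 0\prec T\prec I.
\end{equation}
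The function $\tau\log\det T+(1-\tau)\log\det(I-T)+\tr BT$ is strictly concave, with maximum at $u(B)$. Laplace's method therefore gives, locally uniformly in $B$,
\begin{equation}\label{laplace}
\E\|T-u(B)\|^2=O(1/N),\qquad K_N(B)=(\lambda_k(B)+o(1))\,e^{N\tr\varphi(B)},
\end{equation}
with $\lambda_k$ positive and continuous.

We say that a random rank-$m$ projection $P$ is {\it aligned with} $(V,T_0)$, where $0\prec T_0\prec I$, if two conditions hold. First, $V^\dagger PV\to T_0$. Second, given $V$, the law of $P$ is invariant under conjugation by the unitary matrices that fix $V$.

\begin{lem}\label{l:align}
(a) Projections aligned with $(V,T_0)$ and $(V,T_0')$ can be coupled so that $\|P-P'\|\to\epsilon(T_0,T_0')$, where $\epsilon$ is continuous and vanishes when $T_0=T_0'$.
(b) If $P$ is aligned and the functions $f_N$ are uniformly Lipschitz in operator norm, then $f_N(P)-\E[f_N(P)|V]\to0$.
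(c) The tilted model is aligned with $(V,u(B))$. The data projection is aligned with $(V,u(\beta(\Gamma)))$ whenever $A^\dagger\Sigma^{-1}A\to\Gamma$.
\end{lem}
\begin{IEEEproof}
Take an orthonormal basis that begins with $V$. The cosine--sine decomposition gives $P=OP_TO^\dagger$, where $O$ is a Haar unitary fixing $V$, independent of $T=V^\dagger PV$, and
\[
P_T=\begin{pmatrix}T&\sqrt{T(I-T)}\\ \sqrt{T(I-T)}&I-T\end{pmatrix}\oplus I_{m-k}\oplus0 .
\]
Using the same $O$ for both projections proves (a). A function on the unitary group of order $N-k$ that is $1$-Lipschitz in Frobenius norm has variance $O(1/N)$ \cite[Ch.~5]{meckes}. This proves (b).

The first claim in (c) follows from \eqref{laplace}. For the second, multiplying $X$ on the left by an invertible matrix does not change $P$. Hence, at SNR matrix $\Gamma$, the range of $P$ is spanned by the columns of
\begin{equation}\label{span}
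y=\sqrt NV\Gamma^{1/2}+G
\end{equation}
and $m-k$ independent standard Gaussian vectors. If $Q$ projects onto the orthogonal complement of the latter, then
\[
V^\dagger P^\perp V=V^\dagger QV-V^\dagger Qy(y^\dagger Qy)^{-1}y^\dagger QV\to(1-\tau)(I+\Gamma)^{-1}.
\]
The invariance is clear from \eqref{span}.
\end{IEEEproof}

The next lemma, based on \cite{KS}, shows that $L_B$ is a likelihood ratio for the full data $X$.

\begin{lem}\label{l:ks}
For $B=\beta(\Gamma)$ and large $N$, there are priors on $\Sigma$ under $\mathcal H_0$, and on $(A,\Sigma)$ independent of $V$, whose mixture laws for $X$ have likelihood ratio $L_B(P)$. Under the second prior, $A^\dagger\Sigma^{-1}A\to\Gamma$.
\end{lem}
\begin{IEEEproof}
For $R\in\C^{m\times k}$ put $\Sigma^{-1}=I+RR^\dagger$, $A=\Sigma RB^{1/2}$, and $\Theta=R^\dagger\Sigma R$. Give $R$ a density proportional to $\det(I+R^\dagger R)^{-N}e^{N\tr B\Theta}$. A change of variables shows that $\Theta$ has the density \eqref{beta}. So the prior is proper, and $A^\dagger\Sigma^{-1}A=B^{1/2}\Theta B^{1/2}\to\psi(B)=\Gamma$. Given $V$, the density of $X$ is proportional to
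\[
e^{-\|X\|_F^2}\int e^{-\|X^\dagger R\|_F^2+2\sqrt N\re\tr(B^{1/2}V^\dagger X^\dagger R)}\,dR\ \propto\ e^{-\|X\|_F^2}\det(XX^\dagger)^{-k}e^{N\tr BV^\dagger PV}.
\]
Use the same construction with $B=0$ under $\mathcal H_0$. The normalizing constant of the ratio is $K_N(B)$, because $P$ is then Haar distributed.
\end{IEEEproof}

\begin{lem}\label{l:robust}
Let $\xi_1,\xi_2$ be coupled random elements with densities $e^{N\ell_1},e^{N\ell_2}$ relative to one measure. If $\ell_j(\xi_1)-\ell_j(\xi_2)\to0$ for $j=1,2$, then $\ell_1(\xi_1)-\ell_2(\xi_2)\to0$. Consequently, if $\tilde V^\dagger\tilde V\to I$ and $\tilde V$ is information stable, its normalization $\tilde V(\tilde V^\dagger\tilde V)^{-1/2}$ is information stable with the same profile.
\end{lem}
\begin{IEEEproof}
Markov's inequality gives $\ell_2(\xi_1)\le\ell_1(\xi_1)+o_P(1)$ and $\ell_1(\xi_2)\le\ell_2(\xi_2)+o_P(1)$. The first claim follows. Apply it to the outputs of \eqref{awgn} for the two inputs, with the same noise. These outputs differ by $o_P(\sqrt N)$ in norm. For any input law, the function $F(y)=-\log\E_x e^{-\|y-x\|_F^2}$ dominates the posterior mean of $\|y-x\|_F^2$. Hence $\|\nabla F\|_F\le2\sqrt F$, so $\sqrt F$ is $1$-Lipschitz. Since $F=O_P(N)$ at the outputs, the hypothesis of the first claim holds.
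\end{IEEEproof}

\section{Limit of the Likelihood Ratio}
We first treat $B=\beta I$, that is, equal SNRs $\gamma=\psi(\beta)$. We enlarge the tilted model by also observing the output $Y$ of \eqref{awgn}. Set
\[
\cZ=\int e^{N\beta\tr U^\dagger PU+2\sqrt N\re\tr(Y^\dagger U\sigma)}\,\Pi(dU),\qquad \Lambda_N(\beta,h)=\frac1N\log\cZ .
\]
The integrand defines the posterior law of $V$, and $\langle\cdot\rangle$ denotes the average over a posterior sample $U$. Given $(P,Y)$, the matrices $U$ and $V$ are independent and identically distributed. The normalized mutual information is
\begin{equation}\label{i}
i_N(\beta,h)=\frac1NI(V;P,Y)=\E[\beta\tr T-\Lambda_N]+2\tr h .
\end{equation}
Call the ensemble {\it regular} if $\Lambda_N(\beta,h)$ converges to a constant for all $\beta\ge0$ and $h\succeq0$. Since $\Lambda_N$ is bounded in $L^2$, the functions $i_N$ then converge as well. Taking $\beta=0$ shows that a regular ensemble is information stable. We assume regularity in the next two subsections and remove it in the third.

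\subsection{A Differential Equation for the Mutual Information}
Write $u=u(\beta)$, $\bar U=\langle U\rangle$, and $W=U-\bar U$. Define the error matrices
\[
e_1=\langle W^\dagger PW\rangle,\qquad e_2=\langle W^\dagger P^\perp W\rangle,\qquad e=e_1+e_2=I-\bar U^\dagger\bar U .
\]
Let $C$ be the posterior covariance of $U$, viewed as a vector in $\mathbb R^{2Nk}$.

For a bounded real input $x$ and output $S^{1/2}x+N(0,I)$, the mutual information has gradient $\frac12\E\,\mathrm{Cov}$ and Hessian $-\frac12\E[\mathrm{Cov}\otimes\mathrm{Cov}]$ in $S$, where $\mathrm{Cov}$ is the posterior covariance \cite{RPD}. Applied conditionally on $P$, this shows that $i_N$ is concave in $h$, and that
\begin{equation}\label{immse}
\nabla_hi_N=\E e,\qquad -\frac{d^2}{dt^2}i_N(\beta,h+tI)\Big|_{t=0}=2N\,\E\|C\|_F^2 .
\end{equation}
Since $0\preceq e\preceq I$, the integral of $\E\|C\|_F^2$ along any segment in the direction $I$ is $O(1/N)$. Therefore
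\[
\delta=(N^{-1}+\E\|C\|_F^2)^{1/2}
\]
tends to zero in Lebesgue measure on compact sets of $(\beta,h)$ with $h\succ0$. The constants below are uniform on such sets. Every linear form in $W$ with bounded coefficients, depending on $(P,Y)$ and possibly on an independent posterior sample, is $O(\delta)$ in $L^2$. By \eqref{laplace}, so is $U^\dagger PU-uI$.

{\it Concentration of $e$.} Regard $\Lambda_N$ as a function of the Hermitian matrix $\sigma$, with $V,P,G_0$ fixed. Then $\Lambda_N+2\tr\sigma^2$ is convex, because $\re\tr(\sigma V^\dagger U\sigma)+\tr\sigma^2$ is a nonnegative quadratic form. By regularity, the gradient of $\Lambda_N$ converges to a constant at almost every $\sigma$. The derivative in a Hermitian direction $w$ is
\[
2\re\tr[(w\sigma+\sigma w)V^\dagger\bar U]+2N^{-1/2}\re\tr(G_0^\dagger\bar Uw).
\]
Here $V^\dagger\bar U=I-e+O(\delta)$ in $L^2$. For the second term, a real vector $z\sim N(0,I/2)$ and a smooth field $f$ satisfy
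\[
\E\big(z\cdot f-\tfrac12\operatorname{div}f\big)^2\le\tfrac12\E|f|^2+\tfrac14\E\|\nabla f\|_F^2,
\]
by two Gaussian integrations by parts. For $f(G_0)=\bar Uw$ we have $\operatorname{div}f=2\sqrt N\re\tr(\sigma ew)$ and $\|\nabla f\|_F=O(\sqrt N\|C\|_F)$. Thus the derivative equals $\tr[(w\sigma+\sigma w)(2I-e)]+O(\delta)$ in $L^2$. The map $w\mapsto w\sigma+\sigma w$ is onto for $\sigma\succ0$. It follows that
\begin{equation}\label{conc}
\E\|e-\E e\|\to0\quad\text{in measure in }(\beta,h).
\end{equation}

{\it Integration by parts on projections.} For $M\in\C^{N\times N}$, let $D_M$ be the derivation with $D_MP=P^\perp MP$. Write a Haar projection as $G(G^\dagger G)^{-1}G^\dagger$ with $G\in\C^{N\times m}$. Then $D_M$ is the holomorphic derivative in the direction $P^\perp MG$. This field is orthogonal to $G$, and its divergence is
\[
m\tr(P^\perp M)-(N-m)\tr(PM)=-N\tr[M(P-\tau I)].
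\]
Integrate by parts in $G$ and sum over the matrix units $E_{ij}$. For smooth $f(P)$ and $M(P)$ this gives
\begin{equation}\label{ibp}
N\int\tr[M(P-\tau I)]\,f\,dP=\int\sum_{i,j}D_{E_{ij}}(M_{ij}f)\,dP .
\end{equation}
We apply \eqref{ibp} twice.

{\it The error inside the row space.} Given $Y$, the Haar density of $P$ is proportional to $\cZ$. Put
\[
\chi=e_1-\tau e-\beta e_1e_2,\qquad \Phi=\chi^\dagger,
\]
and use \eqref{ibp} with $f=\cZ$ and $M=\langle W\Phi W^\dagger\rangle$. The terms that differentiate $\bar U$ inside $W$ vanish, since $\langle W\rangle=0$. Let $w_a$ be the columns of $W$ and $C_{ab}=\langle w_aw_b^\dagger\rangle$. We obtain
\begin{equation}\label{sd}
\E\tr\Big[\Phi\big(e_1-\tau e-\beta\langle W^\dagger PU\,U^\dagger P^\perp W\rangle\big)\Big]=\frac1N\sum_{a,b}\E\,D_{C_{ab}}\Phi_{ab}.
\end{equation}
For any matrix $M'$, the derivatives $D_{M'}e_1$ and $D_{M'}e_2$ are $O(N\|M'\|)$, because $\|U\|=1$. Also $\|C_{ab}\|=O(\|C\|)$. So the right side of \eqref{sd} is $O(\delta)$. On the left side,
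\[
W^\dagger PU-e_1=U^\dagger PU-\langle U^\dagger PU\rangle-\bar U^\dagger PW
\]
is $O(\delta)$ in $L^2$, and $\langle U^\dagger P^\perp W\rangle=e_2$. Hence $\E\|\chi\|_F^2=O(\delta)$.

The equation $\chi=0$ determines $e_1$ from $e$ when $0\preceq e_1\preceq e$. For $\beta=0$ it reads $e_1=\tau e$. For $\beta>0$ its anti-Hermitian part shows that $e_1$ and $e$ commute. Each pair of joint eigenvalues then satisfies $\beta e_1^2+(1-\beta e)e_1=\tau e$, whose only nonnegative root is $e\,u(\beta e)$. By compactness,
\begin{equation}\label{e1}
\E\|e_1-e\,u(\beta e)\|\to0\quad\text{whenever }\delta\to0 .
\end{equation}

{\it The derivative in $\beta$.} Let $\phi$ be $\beta\tr T-\Lambda_N$ minus its mean. When we differentiate \eqref{i}, the explicit dependence on $\beta$ contributes $\E[\tr T-\langle\tr U^\dagger PU\rangle]=0$. The dependence through the law of $P$ gives
\[
\partial_\beta i_N=N\,\E[(\tr T-ku)\phi].
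\]
Condition on $(V,Y)$. Use \eqref{ibp} with $f=\phi\,e^{N\beta\tr T}$ and $M=V\Psi V^\dagger$, where $\Psi=(\beta T+\tau I/u)^{-1}$. By \eqref{u},
\[
T-\tau I-\beta T(I-T)=(T-uI)\Psi^{-1}.
\]
We obtain $\partial_\beta i_N=\E[D_M\phi]+\E[\zeta(T)\phi]$, where $\zeta=\sum_{i,j}D_{E_{ij}}M_{ij}$. Since $D_{VE_{ab}V^\dagger}T=(I-T)E_{ab}T$, the function $\zeta$ is smooth and depends only on $T$, uniformly in $N$. As $\phi$ is centered and bounded in $L^2$, \eqref{laplace} shows that $\E[\zeta(T)\phi]=O(N^{-1/2})$. Next,
\[
D_M\phi=\beta\tr[(I-T)\Psi T]-\beta\langle\tr(U^\dagger P^\perp V\,\Psi\,V^\dagger PU)\rangle .
\]
In particular, $\partial_\beta i_N$ is bounded. Up to $O(\delta)$ in $L^2$ we have $V^\dagger PU=uI-e_1$ and $U^\dagger P^\perp V=(1-u)I-e_2$. Therefore
\[
\partial_\beta i_N=\frac{\E\tr[\beta(1-u)e_1+\beta ue_2-\beta e_1e_2]}{\beta u+\tau/u}+O(\delta).
\]
Substitute $\beta e_1e_2=e_1-\tau e-\chi$. Equation \eqref{u} gives $2\beta u+1-\beta=\beta u+\tau/u$ and $\psi'(\beta)=(\beta u+\tau)/(\beta u+\tau/u)$. The expression thus reduces to $\E\tr[\psi'(\beta)e-e_1]+O(\sqrt\delta)$. Combining this with \eqref{immse}, \eqref{conc}, and \eqref{e1}, we arrive at
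\begin{equation}\label{hj}
\partial_\beta i_N=H(\beta,\nabla_hi_N)+r_N,\qquad H(\beta,e)=\tr[\psi'(\beta)e-e\,u(\beta e)].
\end{equation}
The remainder $r_N$ tends to zero in $L^1$ on compact sets with $h\succ0$.

\subsection{Solution of the Equation}
Since $\psi$ is convex, $H(s,\cdot)$ is concave. Its gradient is $H_e(s,e)=\psi'(s)I-\psi'(se)$. For $0\preceq e\preceq I$ this lies between $0$ and $(\psi'(s)-\tau)I$. Fix $\beta>0$ and $\gamma=\psi(\beta)$. Then
\[
\int_0^\beta H(s,e)\,ds=\tr g(e),\qquad g(x)=\gamma x-\varphi(\beta x).
\]
The derivative $g'(x)=\gamma-\beta u(\beta x)$ decreases from $\bar h=\gamma-\tau\beta$ at $x=0$ to $0$ at $x=1$. Let $J_\gamma$ be the scalar version of \eqref{J}. By \eqref{u}, the solution of $g'(x)=\eta$ is
\[
x=\frac{1-\tau}{\beta-\gamma+\eta}-\frac{\tau}{\gamma-\eta}=J_\gamma'(\eta).
\]
Consequently, for a matrix $0\preceq\eta\preceq\bar hI$ and $e_\eta=J_\gamma'(\eta)$,
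\begin{equation}\label{leg}
g'(e_\eta)=\eta,\qquad \tr[g(e_\eta)-e_\eta\eta]=kg(1)-J_{\gamma I}(\eta).
\end{equation}
The second identity holds because the scalar versions of its two sides agree at $\eta=0$ and have the same derivative.

Let $h_0$ range over a small ball whose closure lies in the positive definite cone. Starting from $h(\beta)=h_0$, solve backwards
\[
\dot h(s)=-H_e(s,c(s)),\qquad 0\le s\le\beta .
\]
We take $c(s)$ to be either a constant $e_\eta$ or $\bar e(s)=\nabla_hi_N(s,h(s))$. In both cases $h_0\preceq h(s)\preceq h_0+\bar hI$, and \eqref{hj} gives
\begin{equation}\label{path}
i_N(\beta,h_0)=i_N(0,h(0))+\int_0^\beta\big[H(s,\bar e)-\tr\big(\bar e\,H_e(s,c)\big)+r_N(s,h(s))\big]ds .
\end{equation}
The divergence of the backward flow is zero in the first case. In the second it is the trace of the product of the Hessians of $H$ and $i_N$. Both Hessians are negative semidefinite, so this trace is nonnegative. Hence the injective map $h_0\mapsto h(s)$ does not decrease volume. In either case, we can therefore choose $h_0=h_{0,N}$ in the ball so that $r_N$ contributes $o(1)$ to \eqref{path}.

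Take first $c=e_\eta$, so that $h(0)=h_0+\eta$. By concavity, the first two terms of the integrand are together at most $H(s,e_\eta)-\tr(e_\eta H_e(s,e_\eta))$. By \eqref{leg},
\[
i_N(\beta,h_0)\le i_N(0,h_0+\eta)+kg(1)-J_{\gamma I}(\eta)+o(1).
\]
Next take $c=\bar e$, and define $\eta=h(0)-h_0$. By concavity, the same two terms are at least $H(s,e_\eta)-\tr(e_\eta H_e(s,\bar e))$. Integrating gives the reverse inequality for this $\eta$.

The functions $i_N$ are uniformly Lipschitz in $h$, and $i_N(0,\cdot)\to\cI$. Letting the ball shrink toward any $h\succeq0$, we conclude that
\begin{equation}\label{formula}
i_N(\beta,h)\to i(\beta,h):=kg(1)+\min_{0\preceq\eta\preceq\bar hI}[\cI(h+\eta)-J_{\gamma I}(\eta)].
\end{equation}
By \eqref{i} and regularity,
\begin{equation}\label{Lam}
\Lambda_N(\beta,h)\to k\beta u+2\tr h-i(\beta,h).
\end{equation}

\subsection{General Ensembles and Unequal SNRs}
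\begin{lem}\label{l:reg}
Let $\Pi$ be any ensemble, and let $\mathcal B_N$ be sets with $\liminf\Pi(\mathcal B_N)>0$. Along a subsequence there are $\mathcal A_N\subset\mathcal B_N$ with $\Pi(\mathcal A_N)\ge1/N$ such that $\Pi(\cdot|\mathcal A_N)$ is regular. When $V\sim\Pi(\cdot|\mathcal A_N)$, the functions $\Lambda_N$ of the original and conditioned ensembles differ by $o_P(1)$.
\end{lem}
\begin{IEEEproof}
Let $\cZ'$ be the integral $\cZ$ for the conditioned ensemble. Then $\cZ'\le N\cZ$. Under the conditioned model $\E[\cZ/\cZ']=1$, so Markov's inequality proves the last claim for any choice of $\mathcal A_N$.

By Lemma~\ref{l:align}(b) and Gaussian concentration, $\Lambda_N$ differs by $o_P(1)$ from the bounded function $f_N(V;\beta,h)=\E[\Lambda_N|V]$. Enumerate a countable dense set of points $(\beta,h)$. Partition $\mathcal B_N$ according to the values of $f_N$ at the first $j_N$ points, to accuracy $1/j_N$. Let $j_N\to\infty$ so slowly that there are at most $\sqrt N$ cells, and let $\mathcal A_N$ be the heaviest cell. Along a subsequence, $\Lambda_N$ converges at every point of the dense set. Lemma~\ref{l:align}(a) and the Lipschitz dependence on $\beta$, $P$, and $\sigma$ extend this to all points.
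\end{IEEEproof}

Suppose now that $\Pi$ is only information stable, and that \eqref{Lam} fails at some $(\beta,h)$. Along a subsequence, $f_N(V;\beta,h)$ then stays away from the right side of \eqref{Lam} on sets $\mathcal B_N$ of probability bounded below. Information stability says that $f_N(V;0,h')\to2\tr h'-\cI(h')$. After removing a vanishing mass, we may assume that this holds uniformly on $\mathcal B_N$ for each $h'$ in a countable dense set. Lemma~\ref{l:reg} then produces a regular ensemble with profile $\cI$ that violates \eqref{Lam}, a contradiction. Thus \eqref{formula} and \eqref{Lam} hold for all information stable ensembles.

At $h=0$ we have $\cZ=K_N(\beta I)L_{\beta I}$, and $g(1)=\beta u-\varphi(\beta)$. The function $J_\gamma$ decreases on $[\bar h,\gamma)$ and $\cI$ is increasing, so the minimum in \eqref{formula} may be taken over $0\preceq\eta\prec\gamma I$. With \eqref{laplace}, this gives
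\begin{equation}\label{equal}
N^{-1}\log L_{\beta(\gamma) I}\to\cE(\cI,\gamma I)
\end{equation}
in the tilted model.

Because the ensemble in \eqref{equal} is arbitrary, we can handle a general $\Gamma$ by moving part of the noise into the waveform. Fix $\gamma>\|\Gamma\|$ and put
\[
a^2=(1+\gamma^{-1})\Gamma(I+\Gamma)^{-1},\qquad b^2=I-a^2,\qquad \tilde V=Va+N^{-1/2}G_1b ,
\]
with $a,b\succ0$. Then $\tilde V^\dagger\tilde V\to I$. Multiply \eqref{span} on the right by $(1+\gamma)^{1/2}(I+\Gamma)^{-1/2}$. This preserves its span and gives it the law of $\sqrt{N\gamma}\,\tilde V+G_2$.

Let $\tilde\Pi$ be the law of the normalization of $\tilde V$. By Lemma~\ref{l:align}, the tilted models for $(\Pi,\beta(\Gamma))$ and $(\tilde\Pi,\beta(\gamma)I)$ can be coupled with $\|P-P'\|\to0$. Their normalized log-densities \eqref{L} are Lipschitz in operator norm. By Lemma~\ref{l:robust}, these log-densities differ by $o_P(1)$.

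It remains to compute the profile of $\tilde\Pi$. Observing $\tilde V$ at SNR $\tilde h\succ0$ amounts to observing $V$ at SNR $h=a(b^2+\tilde h^{-1})^{-1}a$. The chain rule for information densities, the law of large numbers, and Lemma~\ref{l:robust} show that $\tilde\Pi$ is information stable, with
\[
\tilde\cI(\tilde h)=\cI(h)+\log\det(I+\tilde hb^2).
\]
The map $\tilde h\mapsto h$ is a bijection from $\{0\prec\tilde h\prec\gamma I\}$ onto $\{0\prec h\prec\Gamma\}$. For a scalar $c$,
\[
\frac{\det(I+c\tilde h)}{\det(I+\tilde hb^2)}=\det\big(I+a^{-2}(cI-b^2)h\big).
\]
The map $c\mapsto a^{-2}(cI-b^2)$ sends $-1/\gamma$ to $-\Gamma^{-1}$, and it sends $(1+\tau/\gamma)/(1-\tau)$ to $(I+\tau\Gamma^{-1})/(1-\tau)$. Hence $J_{\gamma I}(\tilde h)-\tilde\cI(\tilde h)=J_\Gamma(h)-\cI(h)$. Applying \eqref{equal} to $\tilde\Pi$, and then Lemma~\ref{l:align}, proves the following theorem.

\begin{thm}\label{t:lr}
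Let $\Pi$ be information stable with profile $\cI$, and let $\Gamma\succ0$. Then
\[
\frac1N\log L_{\beta(\Gamma)}(P)\to\cE(\cI,\Gamma).
\]
This holds in the tilted model with $B=\beta(\Gamma)$. It also holds in the model \eqref{model} whenever $A^\dagger\Sigma^{-1}A\to\Gamma$.
\end{thm}

\section{ROC of the Optimal Test}
\subsection{The False Alarm Exponent}
Let $\bar L$ be the average of $L_{\beta(\Gamma')}$ under a fixed law with full support on $\{\Gamma\preceq\Gamma'\preceq\gamma_+I\}$. Under $\mathcal H_0$ it has mean one for every $\Sigma$. So the test $\bar L>e^{N\theta}$ has $P_F\le e^{-N\theta}$. Every sequence of alternatives has a subsequence whose SNR matrices converge to some $\Gamma_0\succeq\Gamma$. Since $N^{-1}\log L_B$ is Lipschitz in $B$, Theorem~\ref{t:lr} gives
\[
N^{-1}\log\bar L\ge\cE(\cI,\Gamma_0)-o_P(1)\ge\cE(\cI,\Gamma)-o_P(1).
\]

Conversely, let $\theta>\cE(\cI,\Gamma)$. Choose $\Gamma'=\Gamma+\epsilon I\prec\gamma_+I$ and $\theta'$ with $\cE(\cI,\Gamma')<\theta'<\theta$. The prior of Lemma~\ref{l:ks} for $\Gamma'$ lies in $\mathcal H_1$ with probability tending to one. Under its mixture law, $P$ follows the tilted model. Hence any detector satisfies
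\[
P_D\le\Pr\{L_{\beta(\Gamma')}>e^{N\theta'}\}+e^{N\theta'}P_F+o(1),
\]
and the first term vanishes by Theorem~\ref{t:lr}. On a logarithmic false alarm scale, the optimal ROC is therefore a step function.

\begin{thm}\label{t:roc}
Let $\Pi$ be information stable with profile $\cI$. If $0<\theta<\cE(\cI,\Gamma)$, a detector with constant false alarm rate achieves $P_F\le e^{-N\theta}$ and $P_D\to1$. If $\theta>\cE(\cI,\Gamma)$, every sequence of detectors with $P_F\le e^{-N\theta}$ has $P_D\to0$.
\end{thm}

We turn to non-random signals, as in \cite{source}. Let $\mathcal S_N$ be arbitrary nonempty sets of waveform matrices, and let $P_D$ now be the infimum over $V\in\mathcal S_N$ as well. Let $\mathfrak I$ be the set of profiles of information stable ensembles that are carried by $\mathcal S_N$ along some subsequence. It is nonempty, since a point mass has profile zero.

\begin{thm}\label{t:class}
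Put $\cE_{\mathcal S}=\inf_{\cI\in\mathfrak I}\cE(\cI,\Gamma)$. If $0<\theta<\cE_{\mathcal S}$, a detector with constant false alarm rate achieves $P_F\le e^{-N\theta}$ and $P_D\to1$. If $\theta>\cE_{\mathcal S}$, then $P_F\le e^{-N\theta}$ forces $\liminf P_D=0$.
\end{thm}
\begin{IEEEproof}
The converse is Theorem~\ref{t:roc} along a subsequence. For the direct part, the randomized tests of level $e^{-N\theta}$ based on $P$ form a convex weak-$*$ compact set. Their power is linear and weak-$*$ continuous. By the minimax theorem \cite{sion}, it suffices to obtain average power tending to one against every sequence of finitely supported priors $\Xi_N$ on pairs $(V,\Gamma')$, where $\Gamma'$ is the SNR matrix.

Let $L_\Xi$ be the $\Xi_N$-average of $e^{N\tr\beta(\Gamma')V^\dagger PV}/K_N(\beta(\Gamma'))$, and reject when $L_\Xi>e^{N\theta}$. Suppose that this test misses with probability at least $2c>0$ along a subsequence. Then the pairs with miss probability at least $c$ have mass at least $c$. Along a further subsequence, they contain a set of mass at least $1/N$ on which $\Gamma'$ converges uniformly to some $\Gamma_0\succeq\Gamma$. Apply Lemma~\ref{l:reg} to the conditional law of $V$ on this set. We get a subset of mass at least $N^{-2}$ on which $V$ has a profile $\cI\in\mathfrak I$. Keeping only this subset in $L_\Xi$ and using Theorem~\ref{t:lr} gives, conditionally on the subset,
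\[
N^{-1}\log L_\Xi\ge\cE(\cI,\Gamma_0)-o_P(1).
\]
Since $\cE(\cI,\Gamma_0)\ge\cE_{\mathcal S}>\theta$, the conditional miss probability vanishes. This is a contradiction.
\end{IEEEproof}

\begin{rk}
If one profile in $\mathfrak I$ dominates the others, it determines $\cE_{\mathcal S}$. This happens for the set of all sequences from a phase shift keying constellation, because independent uniform symbols maximize the mutual information at every SNR. The resulting guarantee then holds for each individual sequence. At the other extreme, for $k=1$ a known waveform has $\cI=0$ and exponent
\begin{equation}\label{max}
J_\gamma(\bar h)=\log(1+\gamma)-\tau\log(1+\gamma/\tau)>0 .
\end{equation}
In particular, the exactly constant waveform in the observation model of \cite{source} is detectable at every positive SNR, although not by the leading eigenvalue.
\end{rk}

\subsection{The Phase Transition for One Source}
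A zero exponent does not by itself exclude reliable detection. We now exclude it for a broad family of ensembles. Let $k=1$ and $V=x/\|x\|$, where $x_i=\sqrt{t_i}\,s_i$. The symbols $s_i$ are independent copies of a centered sub-Gaussian variable $s$ with $\E|s|^2=1$. The powers $t_i\ge0$ are deterministic and bounded, and their empirical law converges to that of a variable $t$ with $\E t=1$. A unitary change of basis in time preserves the noise, so this family also covers multicarrier signals and correlated circular Gaussian signals.

By the law of large numbers and Lemma~\ref{l:robust}, the profile is $\cI(h)=\E\,\cI_s(th)$. Here $\cI_s(h)$ is the mutual information between $s$ and $\sqrt h\,s+\mathcal{CN}(0,1)$. Define
\[
\gamma^*=\inf\{\gamma>0:\cE(\cI,\gamma)>0\},\qquad \kappa_\pm=(1\pm|\E s^2|^2)\,\E t^2,\qquad
\frac1\omega=-J_\gamma''(0)=1+\frac{\tau(1+\gamma)^2}{(1-\tau)\gamma^2}.
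\]

\begin{thm}\label{t:phase}
If $\gamma>\gamma^*$, some detector has $P_D\to1$ with exponentially small $P_F$. If $\gamma<\gamma^*$, then $\omega\kappa_+<1$ and every sequence of detectors obeys
\[
P_D\le P_F+\sqrt{(\mu-1)P_F}+o(1),\qquad \mu=\frac{1-\omega}{\sqrt{(1-\omega\kappa_+)(1-\omega\kappa_-)}} .
\]
In particular, $P_F\to0$ then forces $P_D\to0$.
\end{thm}
\begin{IEEEproof}
The first claim is Theorem~\ref{t:roc}. For the second, we prove the bound for the two mixtures of Lemma~\ref{l:ks} at each $\gamma<\gamma^*$. Applying it at a slightly larger SNR and using the continuity of $\mu$ then gives the theorem. Write $\beta=\beta(\gamma)$ and $L=L_\beta$.

Choose $\gamma'\in(\gamma,\gamma^*)$. Then $\cI\ge J_{\gamma'}>J_\gamma$ on $(0,\gamma)$. A Gaussian input with the same real covariance has at least as much mutual information, which gives
\begin{equation}\label{gauss}
\cI(h)\le h-\kappa_+h^2/2+O(h^3).
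\end{equation}
Since $J_\gamma(h)=h-h^2/(2\omega)+O(h^3)$ and $\omega$ is strictly increasing in $\gamma$, we get $\omega\kappa_+<1$. We also get $\cI'(0+)=1$.

We next show that posterior samples are nearly orthogonal to $V$. At $h=0$, the only minimizer in \eqref{formula} is $\eta=0$. So the minimizers $\eta$ tend to zero as $h\downarrow0$, and by the concavity of $\cI$,
\[
i(\beta,h)-i(\beta,0)\ge\cI(h+\eta)-\cI(\eta)=(1-o(1))h .
\]
Let $S_h=\langle UU^\dagger\rangle$ at side SNR $h$. It has trace one, and $S_0=\E[S_h|P]$. Hence
\[
\E\|S_0\|_F^2\le\E\|S_h\|_F^2\le\E\|S_h\|\le1-\partial_hi_N+2\E\|C\| .
\]
Average over $h\in(0,h_0)$ and use \eqref{immse}. Letting $N\to\infty$ and then $h_0\to0$ gives, without side information,
\begin{equation}\label{orth}
\E\langle|V^\dagger U|^2\rangle=\E\|S_0\|_F^2\to0 .
\end{equation}

Let $\E_0$ denote the Haar average, and let $\ell_V=e^{N\beta V^\dagger PV}/K_N(\beta)$. If $|V^\dagger U|=\rho$, the nonzero eigenvalues of $VV^\dagger+UU^\dagger$ are $1\pm\rho$. Thus
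\[
\E_0\ell_V\ell_U=\frac{K_N(\operatorname{diag}(\beta+\beta\rho,\beta-\beta\rho))}{K_N(\beta)^2}.
\]
At $B=\beta I$, the Hessian in Laplace's method for \eqref{beta} is $-d$ times the identity, where $d=\tau/u^2+(1-\tau)/(1-u)^2$. By \eqref{u}, $\omega=\beta^2/d=\beta^2\varphi''(\beta)$ and $1-\omega=\tau(1-\tau)/(u^2(1-u)^2d)$. It follows that $\lambda_k(\beta I)=(1-\omega)^{k^2/2}$. So \eqref{laplace} yields, for $\rho\le\epsilon$ and large $N$,
\begin{equation}\label{two}
\E_0\ell_V\ell_U\le(1-\omega+\epsilon')\,e^{N(\omega+\epsilon')\rho^2},
\end{equation}
where $\epsilon'\to0$ as $\epsilon\to0$.

Call a pair $x,x'$ {\it typical} if both squared norms lie in $[(1-\epsilon)N,(1+\epsilon)N]$ and their normalizations satisfy $\rho\le\epsilon$. For independent $x,x'$, the variable $\xi=x^\dagger x'/\sqrt N$ is asymptotically Gaussian. Its real and imaginary parts become independent, with variances $\kappa_+/2$ and $\kappa_-/2$. Its summands are sub-exponential. For any $\kappa'>\kappa_+$, Bernstein's inequality in finitely many directions gives $\Pr\{|\xi|>y\}=O(e^{-y^2/\kappa'})$ for $y\le2\epsilon\sqrt N$, once $\epsilon$ is small. Since $\omega\kappa_+<1$, the bound \eqref{two} is uniformly integrable over typical pairs. Therefore
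\[
\limsup_{\epsilon\to0}\limsup_{N\to\infty}\ \E_{x,x'}[\E_0\ell_V\ell_U;\ \text{typical}]\le\mu .
\]

Finally, let $\mathcal G$ be the event, depending on $(x,P)$, that a posterior sample $x'$ forms a typical pair with $x$ with probability at least $1-\epsilon$. By \eqref{orth}, $\mathcal G$ has probability tending to one in the tilted model. Hence $\tilde L=\E_x[\ell_V1_{\mathcal G}]\le L$ satisfies $\E_0\tilde L\to1$. On $\mathcal G$ we have $L\le(1-\epsilon)^{-1}\E_{x'}[\ell_U;\text{typical}]$. So $\E_0\tilde L^2\le\E_0\tilde LL$ is asymptotically at most $\mu$, up to a term that vanishes with $\epsilon$. Replacing $L$ by $\tilde L$ changes the power of any detector by $o(1)$. The Cauchy--Schwarz inequality applied to $\tilde L-1$ completes the proof.
\end{IEEEproof}

For Gaussian signals the threshold has a closed form. In that case Jensen's inequality gives $\cI'(h)=\E[t/(1+th)]\ge1/(1+h\E t^2)$. On the other hand,
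\[
\frac1{J_\gamma'(h)}=\frac{\tau(1-\tau)\beta^2}{\bar h-h}+(1-2\tau)\beta-(\bar h-h)
\]
is convex on $[0,\bar h)$, so it is at least $1+h/\omega$. Thus $\omega\E t^2\le1$ implies $\cI\ge J_\gamma$. For any symbol law, \eqref{gauss} shows that $\omega\kappa_+>1$ implies $\cE>0$. This proves the following.

\begin{cor}\label{c:gauss}
Let $z=\big[\tau/((1-\tau)(\kappa_+-1))\big]^{1/2}$. If $z<1$, then $\gamma^*\le z/(1-z)$. For circular Gaussian symbols equality holds, and $\gamma^*=\infty$ if $z\ge1$.
\end{cor}

Return now to $p$ primary and $n$ noise-only samples, with $p/N\to\nu\in(0,1]$. Then $t=1/\nu$ with probability $\nu$, and $t=0$ otherwise, so $\cI(h)=\nu\cI_s(h/\nu)$. For circular Gaussian symbols, the threshold $\gamma^*/\nu$ of Corollary~\ref{c:gauss} is exactly \eqref{bbp}. A test based on the eigenvalues of the $F$-matrix has the same power for every symbol law. It is therefore subject to the Gaussian limits, while other tests are not.

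\begin{cor}\label{c:mod}
Suppose that $s$ is not circular Gaussian.
\begin{enumerate}
\item Above the threshold \eqref{bbp}, the optimal false alarm exponent is strictly larger than that of every eigenvalue test.
\item If $n/m\to1$, then $\gamma^*$ is finite, whereas no eigenvalue test is reliable at any fixed SNR.
\item If $s$ takes $q$ values, detection is reliable whenever $\log(1+\gamma)-\tau\log(1+\gamma/\tau)>\nu\log q$. Hence $\gamma^*$ is finite for every $\tau<1$, even when $n=0$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
We have $\cI_s(h)<\log(1+h)$ for every $h>0$, which gives the first claim. In the second, $\nu=1-\tau$. Then $J_\gamma(h)\to\nu\log(1+h/\nu)>\cI(h)$ as $\gamma\to\infty$, while $z=1$ for circular Gaussian symbols. The third follows from \eqref{max} and $\cI\le\nu\log q$.
\end{IEEEproof}

For example, take $c_1=0.25$ and $c_2=0.9$. The leading eigenvalue needs an SNR per primary sample above $\bar\gamma_{\rm p}\approx18.6$. By the third part of Corollary~\ref{c:mod}, every QPSK sequence is reliably detectable at an SNR of $6.4$.

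\section{Conclusion}
We have determined the best false alarm exponent for detecting finitely many sources in Gaussian noise of unknown covariance, for every information stable ensemble and every set of non-random waveforms. The waveforms enter only through their mutual information in white noise. For one source that is Gaussian or has independent symbols, the same formula locates the boundary of reliable detection. The eigenvalue threshold is the special case of a waveform with no structure beyond its silent period. These limits place no restriction on computation, since \eqref{L} averages over the whole ensemble. We leave open how closely efficient detectors can approach them for discrete constellations.

\end{document}
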